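# Undecidability of Message-Passing Convergence over the Positive Definite Covers of a Quadratic Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback makes min-sum message-passing converge for every positive definite matrix. We ask what can be guaranteed from the local structure of the matrix, that is, over all of its positive definite graph covers. We show that if any message-passing algorithm converges uniformly over these covers in relative Euclidean error, then so does the min-sum-min algorithm. When the computation trees are uniformly positive definite, this happens exactly for walk-summable matrices. For general matrices it is undecidable whether it happens, even arbitrarily close to diagonal dominance. The best convergence speed over these covers, and the amount of feedback that they require, are also uncomputable. The reason is that positive definiteness can enforce the relations of any finitely presented group.

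**Keywords:** quadratic optimization, Gaussian belief propagation, min-sum-min, graph covers, undecidability.

## 1 Introduction

We study distributed methods for the problem

$$\min_{x\in\mathbb R^n}\Big(\frac12x^\top Jx-h^\top x\Big),\tag{1}$$

where $J$ is symmetric positive definite with unit diagonal. The solution is $x^*=J^{-1}h$. The variables sit on a graph $G=(V,E)$ whose edges are the nonzero off-diagonal entries of $J$, and only neighbors communicate. We assume that $G$ is connected and $n\ge2$. We write $\bar R$ for the entrywise absolute value of $R=I-J$. The matrix $J$ is *walk-summable* if $\rho(\bar R)<1$.

For walk-summable matrices the situation is well understood. The min-sum algorithm converges [8,10], and its error decays at least as fast as $\rho(\bar R)^t$ [17]. This guarantee is local, in the sense that $\rho(\bar R)$ is the same for every graph cover of $J$. A cover is a larger network that looks like $G$ to every node, so a guarantee over covers does not deteriorate with the network size. Ruozzi and Tatikonda [13] proved that $J$ is walk-summable exactly when all its covers are positive definite, and that it suffices to inspect the 2-covers. Recent work on sufficient conditions for vector-valued variables can be found in [15].

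For a general matrix, convergence can be restored by feedback. This is done in the Jacobi-relaxation algorithm [2], in the double-loop method of [7], and in the single-loop min-sum-min algorithm of Zhang and Heusdens [16]. The last of these converges once its weighting factor $s$ is close enough to one. No fixed region for $s$ is given in [16], where $s$ is instead adapted by monitoring a global norm. The accelerated min-sum scheme of [12] for consensus also uses global spectral information.

It is natural to look for a local theory of these methods, with some criterion in the role of walk-summability. The result of [13] does not rule this out. Its obstruction is a cover that is not positive definite, and such a cover is not an instance of (1). A method with feedback only has to handle the *positive definite* covers.

In this paper we determine how far such a theory can go (see Table 1). We first show that no algorithm converges uniformly over the positive definite covers unless min-sum-min does. We then show that walk-summability is necessary for uniform convergence whenever the computation trees are uniformly positive definite.

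**Table 1.** Uniform convergence over the positive definite covers of $J$.

| Class of $J$ | Does some algorithm converge uniformly? |
|---|---|
| walk-summable | always (classical) |
| not walk-summable, computation trees uniformly positive definite | never (Theorem 2) |
| all other matrices | undecidable (Theorem 4) |

Our main result is that the remaining class has no computable criterion. No computer program can tell apart the two cases in any of the following pairs.

1. Min-sum-min with $s=0.999$ converges uniformly, or no algorithm guarantees any error reduction in any fixed number of rounds (Theorem 4).
2. Three rounds give the exact solution, or every algorithm is nearly as slow as the Chebyshev bound for a given condition number (Theorem 5).
3. Min-sum-min converges on all positive definite covers for all $s\in[0.999,1)$, or on one of them it diverges for all $s\in[0.999,s_1]$, where $s_1<1$ is prescribed (Theorem 6).

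The first two statements hold even if the rows of $\bar R$ sum to at most $1+\varepsilon$. All three concern the whole family of positive definite covers. For a single matrix, the convergence of a stationary linear iteration is an eigenvalue question.

The group-theoretic input is due to Slobodskoi [14] (see also Bridson and Wilton [5]). Undecidability of locality is known for labelling problems [11], where local constraints can prescribe a grid. Here no cycle of a cover is prescribed, and the required structure must come from positive definiteness alone. That a bound on the least eigenvalue can force local structure is familiar from the theory of line graphs [6]. We show that it can force arbitrary group relations (Theorem 3).

## 2 Message-Passing over Graph Covers

In this section we define the notion of convergence. We then derive two auxiliary estimates for the min-sum-min algorithm.

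### 2.1 Message-Passing Framework

A *$k$-cover* of $J$ is obtained by choosing $k\times k$ permutation matrices $P_{ij}=P_{ji}^\top$ for the edges. It is the block matrix $\tilde J$ with blocks $J_{ij}P_{ij}$, where $P_{ii}=I$. Renumbering the $k$ copies of a node does not change the cover. We denote the set of positive definite covers, of all finite sizes, by $\mathcal C(J)$, and put

$$\lambda(J)=\inf_{\tilde J\in\mathcal C(J)}\lambda_{\min}(\tilde J).$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute row sum. The neighbors of $i$ form the set $N(i)$, and $B(i,t)$ is the ball of radius $t$ around $i$.

Our lower bounds apply to a wide class of algorithms. We only require that the estimate $\hat x_i^{(t)}$ after $t$ rounds be a measurable function of the whole matrix $\tilde J$, the entries of $h$ in $B(i,t)$, and a random seed. Thus the messages may be arbitrarily long and the updates may be nonlinear. The error of an algorithm is

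$$\mathrm{err}_t=\sup_{\tilde J\in\mathcal C(J)}\ \sup_{h\ne0}\frac{\big(\mathbb E\|\hat x^{(t)}-x^*\|^2\big)^{1/2}}{\|x^*\|},\qquad x^*=\tilde J^{-1}h.\tag{2}$$

The algorithm *converges uniformly* if $\mathrm{err}_t\to0$. The trivial estimate $\hat x=0$ has error one.

### 2.2 Message-Updating Expressions

Put $\alpha=1-s$. The min-sum-min algorithm [16] keeps a quadratic parameter $\gamma_{ij}$, a linear parameter $z_{ij}$ and an estimate $\hat x_i^j$ for each directed edge. They satisfy

$$\gamma_{ij}=\Big(1-\alpha^2\sum_{v\in N(i)\setminus j}J_{vi}^2\gamma_{vi}\Big)^{-1},\tag{3}$$

$$z_{ij}^{(t+1)}=\alpha J_{ij}\gamma_{ij}\Big(\alpha h_i+s\hat x_i^{j,(t)}-\sum_{v\in N(i)\setminus j}z_{vi}^{(t)}\Big),\tag{4}$$

$$z_{ij}^{(t)}=\alpha J_{ij}\big(\hat x_i^{j,(t)}+\alpha J_{ij}\gamma_{ij}\hat x_j^{i,(t)}\big).\tag{5}$$

Throughout, as in [16, Lemma 3], we hold $\gamma$ at the limit reached by iterating (3) from zero. This limit is the same on all covers. The linear parameters and estimates start at zero, and $\hat x_i^{(t)}$ is the average of $\hat x_i^{j,(t)}$ over $j\in N(i)$.

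We work with a number $L\ge1$ such that

$$\max_i\sum_{v\in N(i)}J_{iv}^2\le L,\qquad 0<\alpha L\le 1/100.\tag{6}$$

The first inequality holds whenever $\lambda_{\max}(J)\le L$, because $(J^2)_{ii}\le\lambda_{\max}(J)$. Under (6), the iterates of (3) increase and stay below 2, so their limit exists.

We now pass to vector form. Define $S$ and the symmetric matrix $K$ by

$$(Sx)_{ij}=x_i,\qquad (Ke)_{ij}=\alpha^2J_{ij}^2\gamma_{ji}e_{ij}+\alpha J_{ij}e_{ji}.$$

Let $\Lambda$ multiply both the node entry $i$ and the edge entries $ij$ by $1-\alpha^2\sum_{v\in N(i)}J_{vi}^2\gamma_{vi}$. Eliminating $z$ from (4)–(5) gives

$$(\Lambda+K)\hat x_{edge}^{(t+1)}=\alpha Sh+(sI+K-SS^\top K)\hat x_{edge}^{(t)},$$

where $(\hat x_{edge})_{ij}=\hat x_i^j$. The matrix $Z=\Lambda-sI+SS^\top K$ satisfies $ZS=\alpha SJ$. Hence the error $e=\hat x_{edge}-Sx^*$ obeys

$$(\Lambda+K)(e^{(t+1)}-e^{(t)})=-Ze^{(t)},\qquad e^{(0)}=-Sx^*.\tag{7}$$

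Let $\Delta$ denote the increment in one step. By substitution, $e=Sp+q$ satisfies the recursion in (7) if

$$\Lambda\,\Delta p=-\alpha Jp-S^\top Kq,\qquad(\Lambda+K)\Delta q=-(\Lambda-sI)q-KS\,\Delta p.\tag{8}$$

Finally, (6), $\gamma\le2$ and $|J_{ij}|\le1$ imply

$$0\preceq I-\Lambda\preceq\tfrac{\alpha}{50}I,\qquad\|K\|\le2\alpha,\qquad\|KS\|\le2\alpha\sqrt L.\tag{9}$$

### 2.3 Stability of the Updates

We need a version of [16, Theorem 1] that does not depend on the network size, together with a converse. The constants are not optimized.

**Lemma 1.** *Assume (6).*

*(i) If $\lambda_{\max}(J)\le L$, then with $\lambda=\lambda_{\min}(J)$,*

$$\|\hat x^{(t)}-x^*\|\le2\sqrt{L/\lambda}\;e^{-\alpha\lambda t/6}\|x^*\|.$$

*(ii) If $\alpha\lambda_{\max}(J)\ge3$, then $\hat x_{edge}^{(t)}$ is unbounded for some $h$.*

*Proof.* (i) Run (8) from $p=-x^*$ and $q=0$. Put $\phi=\|Jp\|$ and $\chi=\sqrt L\|q\|$. By (9), $\Delta p=-\alpha(Jp+f)$ with $\|f\|\le0.01\phi+2.1\chi$. Therefore

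$$\begin{aligned}\Delta(p^\top Jp)&\le\alpha\big[-1.98\phi^2+4.2\phi\chi+0.01(1.01\phi+2.1\chi)^2\big]\\&\le\alpha(-1.4\phi^2+9\chi^2).\end{aligned}$$

Also by (9), $\|(\Lambda+K)^{-1}\|\le1.03$ and $\|(\Lambda+K)^{-1}(\Lambda-sI)-\alpha I\|\le0.05\alpha$. The next value of $\chi$ is thus at most

$$(1-0.95\alpha)\chi+0.0206\alpha(1.01\phi+2.1\chi)\le(1-0.9\alpha)\chi+0.9\alpha\frac{\phi}{40}.$$

By convexity, $\Delta(\chi^2)\le0.9\alpha(\phi^2/1600-\chi^2)$. Let $U=p^\top Jp+20\chi^2$. Since $\phi^2\ge\lambda p^\top Jp$ and $\lambda\le1$,

$$\Delta U\le-\alpha(\phi^2+9\chi^2)\le-\tfrac13\alpha\lambda U.$$

Initially $U\le L\|x^*\|^2$. The claim follows from $\|\hat x-x^*\|\le\|p\|+\|q\|\le2\sqrt{U/\lambda}$.

(ii) For $\theta\ge1$, put $W=\Lambda+K-(\Lambda-sI)/(1+\theta)$, so that $\|W^{-1}\|\le2$. The symmetric matrix

$$H(\theta)=\alpha J-(1+\theta)\Lambda-S^\top KW^{-1}KS$$

is negative definite for large $\theta$. At $\theta=1$ its largest eigenvalue is at least $1-8\alpha^2L>0$. Hence $H(\theta)p=0$ for some $\theta>1$ and $p\ne0$.

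With $q=-W^{-1}KSp$, one step of (8) multiplies $(p,q)$ by $-\theta$. Since $\|q\|<\|p\|\le\|Sp\|$, we have $Sp+q\ne0$. Thus $-\theta$ is an eigenvalue of the iteration (7).

Let $\psi$ be a corresponding left eigenvector and $\xi=(\Lambda+K)^{-1}\psi$. Then $\xi^\top Z=(1+\theta)\psi^\top$. Suppose $\psi^\top S=0$. From $ZS=\alpha SJ$ we get $\xi^\top S=0$, and then $(sI+K+\theta(\Lambda+K))\xi=0$. This is impossible, as that matrix is positive definite. We can therefore choose $x^*$ with $\psi^\top Sx^*\ne0$, and $|\psi^\top e^{(t)}|$ grows like $\theta^t$. □

## 3 Uniform Convergence

In this section we first characterize uniform convergence in terms of $\lambda(J)$. We then evaluate the criterion when the computation trees are uniformly positive definite.

### 3.1 A Criterion for All Algorithms

If $\lambda(J)>0$, Lemma 1(i) with $L=\|J\|_\infty$ gives uniform convergence. We show that if $\lambda(J)=0$, every algorithm has $\mathrm{err}_t\ge1$ for all $t$. The argument is a two-point test in which an eigenvector is hidden by weak noise.

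Fix $t$. Up to renumbering, only finitely many matrices occur as the restriction $\tilde J_B$ of some $\tilde J\in\mathcal C(J)$ to a ball of radius $t$. All of them are positive definite, so $\tilde J_B\succeq cI$ for a constant $c>0$. Let $b$ bound the size of all balls of radius $2t$.

Take $\tilde J\in\mathcal C(J)$ and a unit eigenvector $v$ with eigenvalue $\lambda$. Let $W$ be diagonal with $W_{jj}=\|v_{B(j,2t)}\|$, so that $\sum_jW_{jj}^2\le b$. For $\sigma>0$, consider the random solution

$$x^*=\xi v+\sigma Wg,$$

where $\xi$ is a uniform sign and $g$ is an independent standard Gaussian vector.

Fix $B=B(i,t)$ with $v_B\ne0$, and extend $y=\lambda\tilde J_B^{-1}v_B$ by zero. Then

$$h_B=\big(\tilde J(\xi y+\sigma Wg)\big)_B.$$

For $j\in B$ we have $W_{jj}\ge\|v_B\|$, which gives $\sum_{j\in B}y_j^2/(\sigma W_{jj})^2\le\lambda^2/(c\sigma)^2$. The laws of $h_B$ given $\xi=1$ and $\xi=-1$ are therefore within $\lambda/(c\sigma)$ in total variation. As $(\hat x_i-v_i)^2+(\hat x_i+v_i)^2\ge2v_i^2$, we obtain

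$$\mathbb E(\hat x_i^{(t)}-\xi v_i)^2\ge\big(1-\lambda/(c\sigma)\big)v_i^2.$$

This also holds when $v_B=0$. Summing over $i$ and using the triangle inequality gives, for $\lambda<c\sigma$,

$$\mathrm{err}_t\sqrt{1+\sigma^2b}\ \ge\ \sqrt{1-\lambda/(c\sigma)}-\sigma\sqrt b.$$

If $\lambda(J)=0$, we let $\lambda\to0$ and then $\sigma\to0$. This proves the following theorem.

**Theorem 1.** *If $\lambda(J)>0$, the min-sum-min algorithm converges uniformly at a geometric rate whenever $0<1-s\le1/(100\|J\|_\infty)$. If $\lambda(J)=0$, every algorithm has $\mathrm{err}_t\ge1$ for every $t$.*

### 3.2 Positive Definite Computation Trees

The computation trees of $J$ are the finite balls of its universal covering tree, with the entries of $J$ copied onto them. We assume here that their least eigenvalues are all at least some $c_0>0$.

If $J$ is walk-summable, then $\lambda(J)\ge1-\rho(\bar R)>0$, because the Perron vector of $\bar R$ lifts to every cover. Suppose now that $\rho(\bar R)\ge1$. We construct positive definite covers that are almost singular. The idea of moving an eigenvalue by small edge changes, controlled by delocalization, was used by Alon and Wei [1] for regular graphs.

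We use a theorem of Bordenave and Collins [4]. It states that for independent uniform permutations $P_{ij}$ and any $\delta>0$, the following holds with probability tending to one as $k\to\infty$. Every eigenvalue of the $k$-cover is an eigenvalue of $J$ or lies within $\delta$ of the spectrum of the universal cover. Hence a random cover satisfies $\tilde J\succeq cI$ with high probability, where $c=\frac12\min(c_0,\lambda_{\min}(J))$.

Fix $0<\varepsilon<c/2$ and put $L=\|J\|_\infty$. Choose $r$ such that

$$\delta_r=\Big(\frac{L-c}{L-c/2}\Big)^r\quad\text{satisfies}\quad4\delta_r^2\le\varepsilon.$$

Call an edge of $\tilde J$ *free* if every ball of radius $r$ containing it induces a tree. The expected number of cycles of length at most $2r+1$ is bounded as $k\to\infty$. We can thus choose $\tilde J\succeq cI$ with only $o(k)$ edges that are not free.

Let $J'$ be obtained from $\tilde J$ by changing the signs of some free edges. On a ball $B$ of radius $r$, either no sign has changed or $B$ induces a tree. On a tree, the changes can be undone by a diagonal conjugation with entries $\pm1$. In both cases $J'_B\succeq cI$.

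The $i$th column of $(I-J'/L)^r$ depends only on $J'_{B(i,r)}$, so its norm is at most $(1-c/L)^r$. Taking the inner product with a unit eigenvector $v$ of $J'$ whose eigenvalue is at most $c/2$, we find

$$|v_i|\le\delta_r\quad\text{for all }i.\tag{10}$$

Now make the positive free edges negative, one at a time. The final matrix agrees with a cover of $I-\bar R$ except on $o(k)$ edges. Its Rayleigh quotient at the lifted Perron vector is at most $1-\rho(\bar R)+o(1)$, which is below $\varepsilon$ for large $k$.

Let $J'$ be the first matrix in this sequence with $\lambda_{\min}(J')\le\varepsilon$, and let $v$ be a corresponding unit eigenvector. For the preceding matrix $J''$, (10) gives

$$\varepsilon<v^\top J''v\le\lambda_{\min}(J')+4\delta_r^2.$$

Hence $0<\lambda_{\min}(J')\le\varepsilon$. Finally, take the 2-cover of $\tilde J$ that swaps the copies along the changed edges. It is orthogonally similar to $\tilde J\oplus J'$ [3]. It therefore belongs to $\mathcal C(J)$ and has an eigenvalue at most $\varepsilon$. We have obtained a converse to walk-summability.

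**Theorem 2.** *Suppose the computation trees of $J$ are uniformly positive definite. Then some algorithm converges uniformly over $\mathcal C(J)$ if and only if $J$ is walk-summable.*

*Remark 1.* The assumption on the trees is needed. Take a triangle with all off-diagonal entries equal to $0.6$. Its covers are unions of cycles, and only finitely many cycle lengths give a positive definite matrix. Thus $\lambda(J)>0$, although $\rho(\bar R)=1.2$. Here positive definiteness forces cycles to close.

## 4 Encoding a Group by Positive Definiteness

In this section we build a matrix whose positive definite covers are described by the finite actions of a given group. A *finite action* is a homomorphism $\pi$ into the $k\times k$ permutation matrices. The construction starts from the following data.

- A finite presentation of a group $\Gamma$.
- A simple graph $G_0$ with a word $g_{ab}=g_{ba}^{-1}$ on each directed edge.
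- A rational positive definite matrix $D$ supported on $G_0$ and the diagonal, with $\|D\|_\infty\le5$.
- A possibly empty family of *heavy cells*, used only in Subsection 5.3.

Heavy cells are cliques $\sigma$ of $G_0$, any two of which share at most one vertex. Inside each we require $g_{ab}g_{bc}=g_{ac}$ in $\Gamma$. They carry nonzero rational coefficients $\Psi_{\sigma a}$ for $a\in\sigma$, with $\sum_\sigma\Psi_{\sigma a}^2\le1$ for each $a$.

### 4.1 Reduction to Triangles

We first express all relations by triangles. This is a triangulated form of the usual presentation complex.

Add a vertex $o$ to $G_0$, and join it to all vertices by edges labelled $1$. For each generator $g$, add a cycle $o\to g'\to g''\to o$ with labels $1,1,g$. Every word is now traced by a closed walk at $o$.

List the walks of the nonempty relators. For each edge $(a,b)$ of $G_0$, also list the walk $o\to a\to b\to o$ followed by the walk of $g_{ab}^{-1}$. Along every listed walk, the labels multiply to $1$ in $\Gamma$.

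Consider a listed walk $v_0,\dots,v_{m-1}$ with edge labels $\ell_0,\dots,\ell_{m-1}$, where indices are taken modulo $m$. Add new vertices $b_0,\dots,b_{m-1},z$ and the triangles

$$\{v_j,b_j,v_{j+1}\},\qquad\{b_j,v_{j+1},b_{j+1}\},\qquad\{z,b_j,b_{j+1}\}.\tag{11}$$

Label $v_j\to b_j$ by $1$, both $b_j\to v_{j+1}$ and $b_j\to b_{j+1}$ by $\ell_j$, and $z\to b_j$ by $\ell_0\cdots\ell_{j-1}$. Call the resulting simple graph $X$, and write $g_{ab}$ for all its labels. Permutations on its edges are *flat* if $P_{ab}P_{bc}=P_{ac}$ on each triangle (11).

**Lemma 2.** *Up to renumbering the copies of each vertex, the flat assignments are exactly $P_{ab}=\pi(g_{ab})$, where $\pi$ is a finite action of $\Gamma$.*

*Proof.* Such assignments are flat by the choice of labels. For the converse, note that the edges $oa$, $og'$, $g'g''$, $v_jb_j$ and $zb_0$ form a spanning tree. Renumber so that they carry the identity, and put $\pi(g)=P_{g''o}$.

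The first two triangles in (11) give $P_{b_jv_{j+1}}=P_{b_jb_{j+1}}=P_{v_jv_{j+1}}$. The third shows that $P_{zb_j}$ is the product of the first $j$ permutations along the walk, and that the full product is $I$. For a relator, this says that $\pi$ respects it. For an edge of $G_0$, it says that $P_{ab}=\pi(g_{ab})$. □

### 4.2 The Quadratic Matrix

We now design a quadratic function that is convex on a cover only if the cover is flat. Besides the heavy cells, we take every vertex of $X$ as a cell with coefficient $1$. We also take every edge of $X$ and every triangle (11) as a *light* cell, with all coefficients equal to $\eta$. Let $\Psi$ be the resulting matrix, with one row per cell and one column per vertex.

Let $d$ be the largest number of light cells at a vertex. Given a rational $\varepsilon\in(0,1)$, choose a rational $\eta>0$ such that $4d\eta\le\varepsilon$, and $(d+1)\eta^2\le|\Psi_{\sigma a}\Psi_{\sigma b}|$ for all $a,b$ in a heavy cell $\sigma$. Then $n_a=\sum_\sigma\Psi_{\sigma a}^2$ lies in $[1,3]$. An edge $(a,b)$ lies in at most one heavy cell. Hence every nonempty family $F$ of cells containing $a$ and $b$ satisfies

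$$\Big|\sum_{\sigma\in F}\Psi_{\sigma a}\Psi_{\sigma b}\Big|\ge\eta^2.\tag{12}$$

Extend $D$ by the identity to all vertices of $X$, and put $\mu=\eta^4/40$. We introduce one variable $x_\sigma$ per cell and one variable $y_a$ per vertex. The form $\|x+\Psi y\|^2+\mu y^\top Dy$ has the positive definite matrix

$$M=\begin{pmatrix}I&\Psi\\\Psi^\top&\Psi^\top\Psi+\mu D\end{pmatrix}.$$

Its diagonal lies in $[1,4]$. By (12), two vertices are adjacent in the graph of $M$ exactly when they are adjacent in $X$. We define $J$ by scaling $M$ to unit diagonal. Scaling commutes with taking covers and preserves positive definiteness.

We claim that every positive definite cover $\tilde M$ satisfies

$$P_{a\sigma}P_{\sigma b}=P_{ab}\quad\text{for all cells }\sigma\text{ and distinct }a,b\in\sigma.\tag{13}$$

Suppose not. Then some copy $\tilde a$ of $a$ has neighbors $\tilde b$ and $\tilde\sigma$ that are not adjacent to each other. For each cell $\tau\ni a$, let $\tilde\tau$ be its copy adjacent to $\tilde a$. Let $\tilde M_0$ be $\tilde M$ without the term $\mu D$. Writing $\mathbf e$ for coordinate vectors, put

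$$\xi=\mathbf e_{\tilde a}-\sum_{\tau\ni a}\Psi_{\tau a}\mathbf e_{\tilde\tau}.$$

No two cells are adjacent, so $\xi^\top\tilde M_0\xi=n_a-2n_a+n_a=0$. On the other hand,

$$(\tilde M_0\xi)_{\tilde b}=\sum_{\tau\ni a,b:\ \tilde\tau\notin N(\tilde b)}\Psi_{\tau a}\Psi_{\tau b}.$$

This sum is nonempty, so its absolute value is at least $\eta^2$ by (12). For a suitable sign, $\xi'=\xi\pm(\eta^2/3)\mathbf e_{\tilde b}$ therefore satisfies

$$\xi'^\top\tilde M_0\xi'\le-\tfrac23\eta^4+\tfrac19\eta^4n_b\le-\tfrac13\eta^4.$$

The vertex part of $\xi'$ has squared norm at most 2. The term $\mu D$ thus adds at most $10\mu=\eta^4/4$. Hence $\tilde M$ is indefinite, which proves (13).

Applied to the triangles, (13) shows that the cover is flat. By Lemma 2 it comes from a finite action $\pi$. Equation (13) then determines the permutations at each cell, up to renumbering. Conversely, every $\pi$ gives a cover satisfying (13): pick $a_0\in\sigma$ and set $P_{\sigma a}=\pi(g_{a_0a})$, with $g_{a_0a_0}=1$.

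We mark this cover by a superscript $\pi$. By (13), the cover of $\Psi^\top\Psi$ equals $(\Psi^\pi)^\top\Psi^\pi$. Consequently

$$M^\pi=T^\top\begin{pmatrix}I&0\\0&\mu D^\pi\end{pmatrix}T,\qquad T=\begin{pmatrix}I&\Psi^\pi\\0&I\end{pmatrix}.\tag{14}$$

The vertex cells and light cells contribute at most $1+3d\eta^2\le2$ to $\|\Psi^\pi\|^2$. Suppose there are no heavy cells. Then $\|T\|,\|T^{-1}\|\le3$. Moreover, the absolute off-diagonal row sums of $M$ are at most $1+d\eta+2d\eta^2+5\mu\le1+\varepsilon$, and scaling does not increase them. We collect these facts in a theorem.

**Theorem 3.** *The positive definite covers of $J$ are exactly the matrices $J^\pi$, where $\pi$ is a finite action of $\Gamma$ with $D^\pi\succ0$. If there are no heavy cells, then $\|R\|_\infty\le1+\varepsilon$ and these covers satisfy*

$$\frac{\mu}{36}\lambda_{\min}(D^\pi)\le\lambda_{\min}(J^\pi)\le9\mu\lambda_{\min}(D^\pi),\qquad\lambda_{\max}(J^\pi)\le3.\tag{15}$$

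*Remark 2.* No triangle closes in a tree, so the vector $\xi'$ also shows that the large computation trees of $J$ are indefinite. These matrices lie in the last row of Table 1, where the plain min-sum algorithm breaks down and feedback is needed.

## 5 Undecidability of Convergence, Speed and Feedback

In this section we apply Theorem 3 to three choices of data. We use the following known result.

**Fact** ([14], also a consequence of [5]). *No Turing machine decides, given a finite presentation of a group $\Gamma_0$ and a word $w$, whether $\pi(w)=I$ for every finite action $\pi$ of $\Gamma_0$.*

We call such a word *invisible*. Let $\Gamma$ be obtained from $\Gamma_0$ by adding a generator $c$ and no relations, and put

$$u=wcw^{-1}c^{-1}.$$

If $w$ is invisible, then $\pi(u)=I$ for every finite action of $\Gamma$.

Otherwise, $w$ moves a point $\omega$ in some finite action of $\Gamma_0$. Take $k\ge2$ copies of this action, indexed by $\mathbb Z/k\mathbb Z$. Let $c$ send the point $\omega$ of copy $j$ to that of copy $j+1$, and fix all other points. Then $wcw^{-1}$ cycles the copies of $w\omega$, and is disjoint from $c$. We have proved the following.

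**Lemma 3.** *If $w$ is not invisible, then for each $k\ge2$ the above action $\pi_k$ of $\Gamma$ maps $u$ to a product of two disjoint $k$-cycles. One of them is $\pi_k(c)^{-1}$.*

Below, an input $J$ is specified by a rational positive definite matrix of which it is the unit-diagonal scaling. We say that two cases *cannot be separated* if no Turing machine, given an input for which one of them holds, always reports which one.

### 5.1 Uniform Convergence

Let $G_0$ be a triangle with labels $1,1,u$ and no heavy cells. On $G_0$, let $D$ have diagonal entries 2 and off-diagonal entries 1. A cycle of length $m$ of $\pi(u)$ gives a cycle of length $3m$ in $D^\pi$, with eigenvalues $2+2\cos(2\pi j/(3m))$.

If $w$ is invisible, only $m=1$ occurs and $\lambda_{\min}(D^\pi)=1$. Then (15) gives $\lambda(J)\ge\mu/36$.

Otherwise, take $\pi_k$ with $k$ odd. Only $m=1$ and $m=k$ occur, so $D^{\pi_k}$ is positive definite with least eigenvalue $2-2\cos(\pi/(3k))$. Letting $k\to\infty$ in (15) gives $\lambda(J)=0$.

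The matrix $J$ is computable from the presentation and $w$, and $\|J\|_\infty\le3$. Theorem 1 and the Fact now yield our main result.

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1)$. Among positive definite matrices with $\|R\|_\infty\le1+\varepsilon$, the following cases cannot be separated.*

*(a) The min-sum-min algorithm with $s=0.999$ converges uniformly over $\mathcal C(J)$ at a geometric rate.*

*(b) Every algorithm has $\mathrm{err}_t\ge1$ for every $t$.*

*Remark 3.* The bound on $R$ is sharp, since $\|R\|_\infty<1$ always gives case (a). Also, case (a) does not hold merely for lack of covers. Letting $\Gamma_0$ act trivially and $c$ act as a $k$-cycle gives a connected positive definite $k$-cover for every $k$.

### 5.2 Convergence Speed

Theorem 4 exploits covers that are almost singular. We now show that the best speed remains uncomputable when all positive definite covers obey a known bound on the condition number.

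Keep the same labelled triangle. Let $D$ have diagonal entries $2+\nu$ and off-diagonal entries $-1$ on $G_0$, where $0<\nu\le1$ is rational. Then $D^\pi\succeq\nu I$ for every $\pi$. By (15), every member of $\mathcal C(J)$ has condition number at most $\kappa=108/(\mu\nu)$. Since $\mu$ does not depend on $\nu$, we may take $\nu$ so small that

$$3\sqrt\nu\le\kappa^{\varepsilon-1/2}.\tag{16}$$

Suppose $w$ is invisible. Then $D^\pi$ consists of disjoint copies of one triangle and of isolated vertices. By (14), the solution of $M^\pi(x,y)=(h_x,h_y)$ is

$$y=(\mu D^\pi)^{-1}\big(h_y-(\Psi^\pi)^\top h_x\big),\qquad x=h_x-\Psi^\pi y.$$

Each of the three matrix products takes one round, and the scaling takes none. A node only needs to know which node of $J$ it and its neighbors are copies of.

Suppose $w$ is not invisible, and consider $\pi_k$. Each copy of a vertex inherits an index in $\mathbb Z/k\mathbb Z$. Up to inversion, every label of $X$ equals $c$, a word without $c$, or a prefix of $u$. Each of these changes the index by at most one. By (13), any two neighbors of a cell are adjacent. The distance between two vertex copies in the cover is therefore at least the cyclic distance between their indices.

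By Lemma 3, $D^{\pi_k}$ contains a cycle with nodes $0,\dots,3k-1$, along which the index moves by one every three steps. Define $\zeta\in(0,1)$ by $\zeta+\zeta^{-1}=2+\nu$, and note that $\zeta\ge e^{-\sqrt\nu}$. Put $y_j=\zeta^j+\zeta^{3k-j}$ on this cycle and $y=0$ elsewhere, and let $x=-\Psi^{\pi_k}y$. Then

$$M^{\pi_k}(x,y)=(0,\mu D^{\pi_k}y)$$

is supported at node $0$ of the cycle.

Let $F$ be the set of nodes at distance at least $3t+3$ from node $0$ along the cycle. In $t$ rounds these nodes see only zeros, both for this right-hand side and for its negative. For one of the two signs, the mean squared error in the scaled problem is thus at least $\|y_F\|^2$. The scaled solution has squared norm at most $2\|y\|^2+4\|y\|^2$. As $k\to\infty$,

$$\frac{\|y_F\|^2}{\|y\|^2}\to\frac{2\zeta^{6t+6}}{1+\zeta^2}\ge e^{-6(t+1)\sqrt\nu}.$$

Together with (16) and the Fact, this proves the next theorem.

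**Theorem 5.** *Fix a rational $\varepsilon\in(0,1/2)$. Consider inputs $(J,\kappa)$ such that $\|R\|_\infty\le1+\varepsilon$ and every member of $\mathcal C(J)$ has condition number at most $\kappa$. The following cases cannot be separated.*

*(a) A linear algorithm depending only on $J$ returns the exact solution in three rounds on every member of $\mathcal C(J)$.*

*(b) Every algorithm has $\mathrm{err}_t\ge\frac13\exp\big(-(t+1)\kappa^{\varepsilon-1/2}\big)$ for every $t$.*

*Remark 4.* With the spectral bounds (15), Chebyshev iteration attains $\mathrm{err}_t\le2\exp(-2t/\sqrt\kappa)$ in both cases. The two cases thus span the whole possible range of speeds, up to the factor $\kappa^\varepsilon$.

### 5.3 The Weighting Factor $s$

We finally turn to the region for $s$ sought in [16]. The values $1-1/\rho(\bar R)$ and $1-1/\|R\|_\infty$ used there are the same on all covers. Any rule with this property has to serve the whole of $\mathcal C(J)$. Lemma 1 shows that safe rules of this kind exist. We show that the best one cannot be computed.

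Fix a rational $s_1\in[0.999,1)$ and a prime $r\ge48/(1-s_1)$, and put $m=\lceil\sqrt r\,\rceil$. The vertices of $G_0$ are the points of $\mathbb F_r^2$. The heavy cells are the non-vertical lines, and $G_0$ joins all pairs of points on such a line. Two lines share at most one point, and the incidence graph is $r$-regular and bipartite.

Marcus, Spielman and Srivastava [9] proved that the edges of any $r$-regular bipartite graph can be signed so that its adjacency matrix has norm at most $2\sqrt{r-1}$. We find such a signing by exhaustive search and set $\Psi_{\sigma a}=\pm1/m$ accordingly.

Put $g_{\sigma a}=u$ for negative incidences and $g_{\sigma a}=1$ for positive ones. For $a,b\in\sigma$, let $g_{ab}=g_{\sigma a}^{-1}g_{\sigma b}$. Take $D=I$, so that every $J^\pi$ is positive definite. After renumbering, the heavy rows of $\Psi^\pi$ have blocks $\Psi_{\sigma a}\pi(g_{\sigma a})$.

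If $\pi(u)=I$, these rows form a matrix of norm at most 2. Hence

$$\lambda_{\max}(J^\pi)\le1+\|\Psi^\pi\|^2+\mu\le10.$$

In particular this applies to $J$ itself. The row sums in (6) are the same on all covers, so (6) holds on every cover with $L=10$ and $s\in[0.999,1)$. If $w$ is invisible, Lemma 1(i) therefore applies to all of $\mathcal C(J)$.

If $w$ is not invisible, $\pi_2(u)$ is a product of two disjoint transpositions. It has an eigenvector $\xi$ with eigenvalue $-1$. Place $\xi$ on the copies of every point. On this vector, the permutations cancel all the negative signs, so the heavy rows have norm at least $r/m$. Consequently

$$\lambda_{\max}(J^{\pi_2})\ge\frac{r^2}{4m^2}\ge\frac r{16}\ge\frac3{1-s_1},$$

and Lemma 1(ii) applies. We arrive at the last theorem.

**Theorem 6.** *Fix a rational $s_1\in[0.999,1)$. Among positive definite matrices with $\lambda_{\max}(J)\le10$, the following cases cannot be separated.*

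*(a) For every $s\in[0.999,1)$, the min-sum-min algorithm converges on every member of $\mathcal C(J)$ for every $h$.*

*(b) There is a member of $\mathcal C(J)$ on which, for every $s\in[0.999,s_1]$, the edge estimates are unbounded for some $h$.*

*Remark 5.* No computable function of $J$ bounds the size of the smallest positive definite cover on which $s=0.999$ fails. Otherwise, a finite search for a positive definite cover with $\lambda_{\max}>10$ would decide whether $w$ is invisible. By contrast, a failure of walk-summability is always visible on a 2-cover [13].

## 6 Conclusion

We have studied which convergence guarantees follow from the local structure of a positive definite quadratic problem. The min-sum-min algorithm converges uniformly over the positive definite covers whenever any algorithm does. For matrices with uniformly positive definite computation trees, walk-summability is the exact criterion. For general matrices there is no computable criterion, and neither the best speed nor the least safe feedback over these covers can be computed. These are worst-case statements, proved with specially constructed matrices. They leave room for complete criteria on structured classes of problems, and for the dynamic adaptation of $s$ to the network at hand.
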